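# Verifiers That Make Verifiability Concave

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a verifier be designed so that convincing it is a concave optimization problem? A Self-Proving model is trained to maximize its *Verifiability*, the probability that a sound verifier accepts its output and proof. We ask when this objective can be concave in the model's next-token probabilities, and find a sharp threshold. Over an alphabet of $K$ tokens, every decision problem in PSPACE has an efficient verifier with perfect completeness, soundness error $1/K+\varepsilon$, and *exactly concave* Verifiability. At soundness error $1/K$, only problems in BPP have one. Our verifier accepts with probability close to the model's accuracy on the part of the proof that it knows least, although it is never given the correct answers. The resulting objective is also a concave surrogate, tight within a factor of four, for a verifier with exponentially small soundness error.

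## 1 Introduction

Dana is training a model to evaluate positions in a game that is too large for her to search. She has no labels, but she has a verifier, so she rewards the model whenever it proves its answer. After a while the reward stops improving. Is the model as good as it can be, or is it stuck? With a concave objective, she could at least rule out a bad local maximum. Since Dana writes the verifier herself, she might try to write one that makes the objective concave.

Dana's setting is that of *Self-Proving models* (Amit, Goldwasser, Paradise and Rothblum, 2024). Amit et al. prove that learning from honest transcripts converges if a surrogate for Verifiability is *assumed* to be concave. They leave open the convergence of Reinforcement Learning from Verifier Feedback (RLVF), which ascends Verifiability itself. We ask whether concavity can instead be a *guarantee of the proof system*, alongside completeness and soundness.

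There is reason for doubt. In a typical proof system a single bad token ruins the proof, so Verifiability behaves like a long product of probabilities. Concavity demands generous partial credit. A model that follows the honest prover on each token with probability one half must be accepted at least half the time, however long the proof. The verifier has to award this credit without knowing what the honest prover would say.

This paper makes four contributions.

- We define *concave verifiers* (Section 3), and construct one with soundness error $1/K+\varepsilon$ for every decision problem in PSPACE (Section 4). For shallow uniform circuits, the honest prover is also efficient.
- We show that the threshold $1/K$ is sharp unless PSPACE = BPP. An $R$-round concave verifier with soundness error $1/K+1/(128R)$ exists only for problems in BPP (Section 5).
- We show that concavity characterizes PSPACE even when soundness is required only against memoryless provers. Without concavity, such proof systems reach NEXP ∩ coNEXP (Section 5).
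- We deduce that projected RLVF converges from any initialization to the best model in any bounded affine family with Lipschitz logits (Section 6).

## 2 Related Work

**Learned provers and policy gradients.** Prover–Verifier Games (Anil et al., 2021) learn the verifier. Like Amit et al. (2024), we specify it by hand and prove it sound. In reinforcement learning, expected reward is generally not concave in the action probabilities, and global guarantees involve a distribution-mismatch coefficient (Agarwal et al., 2021). Recent post-training guarantees depend on the coverage of a base model, or on a supplied process reward (Mousavi-Hosseini and Erdogdu, 2026; Huang et al., 2026). These works analyze a given reward. We design the reward, subject to soundness and efficiency. To our knowledge, the power of concave verifiers has not been studied.

**Proof systems with partial credit.** Rational proofs (Azar and Micali, 2012) pay the prover by a scoring rule, and may penalize a false claim by an exponentially small amount. Smooth and strong PCPs (Paradise, 2021) reject with probability proportional, up to constants, to the distance from a correct proof. That property does not imply concavity. Two-prover proofs against no-signaling strategies capture PSPACE (Ito et al., 2009; Ito, 2010), but their convex structure concerns joint strategies rather than independently sampled tokens.

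**Techniques.** Testing a program on one level by self-correcting it on the previous level goes back to Blum et al. (1993). Related bootstrapping arguments appear in Impagliazzo and Wigderson (2001), Trevisan and Vadhan (2007), and Chen et al. (2022). Our Lemma 4.3 is assembled from these standard ideas. The staggered minimum in our score is borrowed from Nemirovski (1994), who used it to hide coordinates from an optimizer. Here it hides the quantities that the verifier cannot measure.

## 3 Defining Concave Verifiers

### 3.1 Preliminaries

Fix an alphabet $\Sigma=\{0,\dots,K-1\}$ of constant size $K\ge2$, and a ground-truth $F^*\colon\Sigma^*\to\Sigma$. Outputs are single tokens, which covers decision problems; Remark 5.4 explains this restriction. We use BPP and PSPACE for the corresponding classes of such functions, and write $n=|x|$.

A verifier $V$ is a probabilistic polynomial-time algorithm that receives an input $x$ and an alleged output $y$. It asks at most $R$ questions, receives one token in reply to each, and then accepts or rejects. For fixed $x$, let $Z$ consist of the questions that $V$ can ask, together with the *empty question* $\varnothing$, which requests the output.

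On input $x$, a model is described by a *table* $p=(p_z)_{z\in Z}$ of distributions over $\Sigma$. It outputs $y\sim p_\varnothing$ and answers each question $z$ with an independent sample from $p_z$. We also call such a prover *memoryless*. The tables form a product of simplices $\mathcal P$.

This description includes stateful autoregressive models. If $V$ puts the whole history into each question, then $p_z$ is the usual next-token distribution. Omitting the history amounts to opening a fresh session.

Let $\mathrm{acc}_x(y,p)$ be the probability that $V$ accepts $(x,y)$ when its questions are answered by $p$. The Verifiability of $p$ on $x$ is
$$\mathrm{ver}_x(p):=\sum_{y\in\Sigma}p_\varnothing(y)\,\mathrm{acc}_x(y,p).$$
Summing over coins and answer sequences shows that this is a polynomial in $p$ of degree at most $R+1$. Its average over $x\sim\mu$ is the Verifiability $\mathrm{ver}_{V,\mu}$ of Amit et al.

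### 3.2 Concave Verifiers

**Definition 3.1 (Concave verifier).** $V$ is a *concave verifier* for $F^*$ with soundness error $s<1$ if the following hold for every $x$.

- *Completeness:* Some table $h$ has $\mathrm{ver}_x(h)=1$.
- *Soundness:* If $y\ne F^*(x)$, then no prover, memoryless or not, makes $V$ accept $(x,y)$ with probability greater than $s$.
- *Concavity:* $\mathrm{ver}_x$ is concave on $\mathcal P$.

Soundness forces $h$ to output $F^*(x)$. It also continues to hold if a prover remembers earlier sessions.

**Remark 3.2 (Choice of coordinates).** A bounded concave function on $\mathbb R^d$ is constant, so global concavity in unconstrained logits is too much to ask. On the other hand, every verifier is linear in a distribution over *entire* strategies. Next-token probabilities are what a model actually computes, and for them the question is nontrivial.

Table 1 summarizes the results.

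| Soundness error | Variant | Ground-truths with a concave verifier |
|---|---|---|
| $s\le 1/K$ | | Only BPP |
| $1/K+1/\mathrm{poly}\le s\le 1-1/\mathrm{poly}$ | | Exactly PSPACE |
| Same range | Sound only against tables | Exactly PSPACE |
| $s\le 1-1/\mathrm{poly}$ | Never asks for the output again | Only BPP |

**Table 1: The power of concave verifiers.**

## 4 A Concave Verifier for Polynomial Space

We divide the questions into levels, and aim to accept with probability equal to the model's accuracy on its worst level. This is a minimum of linear functions, so it is concave.

The difficulty is to measure the accuracies. We will be able to grade level $i$ unless the model performs at chance on both level $i$ and level $i-1$. In that case the two accuracies are nearly equal. Adding a small offset that grows with $i$ then ensures that level $i$ does not attain the minimum, so its grade is not needed.

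### 4.1 Ladders

We start from the structure underlying sum-check proofs (Lund et al., 1992; Shamir, 1992; Shen, 1992), essentially as isolated by Trevisan and Vadhan (2007).

**Definition 4.1 (Ladder).** A *ladder* of cost $T=T(n)\ge n$ for $F^*$ assigns to each input $x$ and field $\mathbb F=\mathrm{GF}(2^b)$ polynomials $f_0,\dots,f_{L-1}\colon\mathbb F^m\to\mathbb F$ of total degree at most $T$. Here $2\le L\le T$ and $m\le T$ do not depend on $b$. Given $x$, each of the following takes deterministic time $\mathrm{poly}(T,b)$:

1. Evaluating $f_0$.
2. Given $i\ge1$ and $w$, finding points $w',w''$ and computing $f_i(w)$ from $f_{i-1}(w')$ and $f_{i-1}(w'')$.
3. Computing $F^*(x)$ with oracle access to $f_{L-1}$.

**Fact 4.2.** Every $F^*\in\mathrm{PSPACE}$ has a ladder of polynomial cost. Suppose further that $F^*$ has layered fan-in-two NAND circuits of size $C$ and depth $d$, whose wiring is described by Boolean formulas constructible in time $\mathrm{poly}(d,\log C)$. Then it has a ladder of cost $\mathrm{poly}(n,d,\log C)$ whose polynomials can be evaluated in time $\mathrm{poly}(n,C,b)$.

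The second part follows Goldwasser et al. (2008). Both constructions are recalled in Appendix A.2.

### 4.2 Extracting an Answer Key From the Model

Fix a ladder and $\delta\in(0,1/4]$. Let $t$ be the least integer with $2^t\ge\max\{K,2/\delta\}$. Define $\chi\colon\{0,1\}^t\to\Sigma$ by $\chi(\beta)=\lfloor K\beta/2^t\rfloor$, reading $\beta$ as an integer. On a uniform input, $\chi$ takes each value with probability within $\delta/2$ of $1/K$. Also, $\chi(0^t)\neq\chi(1^t)$.

For $1\le i<L$ and $\mathbf w=(u,w)\in\mathbb F^L\times\mathbb F^m$, put
$$g_i(\mathbf w):=\sum_{j=0}^{i}u_jf_j(w).$$
Identify $\mathbb F$ with $\{0,1\}^b$. On $\Omega:=\mathbb F^{L+m}\times\{0,1\}^b$, define $c_i(\mathbf w,\rho):=\langle g_i(\mathbf w),\rho\rangle \bmod 2$.

*Level $i$* consists of the questions $Z_i:=\{i\}\times\Omega^t$, with honest answers
$$h(i,\omega_1,\dots,\omega_t):=\chi\big(c_i(\omega_1),\dots,c_i(\omega_t)\big).$$
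The top level is $Z_L:=\{\varnothing\}$, with $h(\varnothing):=F^*(x)$. Let $Z$ be the union of the levels. The *accuracy* of a table on level $i$ is
$$a_i(p):=\mathbb E_{z\in Z_i}\big[p_z(h(z))\big],$$
where $z$ is uniform. A level $i<L$ is *biased* if $|a_i(p)-1/K|\ge\delta$. It is important that doing worse than chance also counts as bias.

**Lemma 4.3 (Answer key).** For a suitable $b=O(\log(T/\delta))$ and every $\lambda\ge1$, there is a procedure $\mathrm{Key}(z)$ that runs in time $\mathrm{poly}(T,1/\delta,\lambda)$, asks questions in $Z$, and returns a token or $\bot$. For every $z\in Z_i$:

1. Against any prover, it returns a token other than $h(z)$ with probability at most $2^{-\lambda}$.
2. If $i=1$, or if the prover is $h$, it always returns $h(z)$.
3. Against a table for which level $i-1$ or level $i$ is biased, it returns $h(z)$ with probability at least $1-2^{-\lambda}$.

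The proof appears in Appendix A.3.

### 4.3 The Verifier

Given a rational $\varepsilon\in(0,1/2]$, set
$$\sigma:=\frac1K+\frac\varepsilon2,\qquad \kappa:=\frac\varepsilon4,\qquad \delta:=\frac{\varepsilon}{24L},\qquad k:=\left\lceil\max\left\{\frac{\lambda}{\delta^2},\frac{3ML^2}{\kappa}\right\}\right\rceil,$$
where $M=O(L^3/\delta^2)$ is a derivative bound from Appendix A.4.

> **Algorithm 1: The concave verifier $V$**
>
> **Input:** $x$, an alleged output $y$, and access to a prover.
>
> 1. For each $i\in[L]$, draw $k$ independent uniform questions from $Z_i$ and obtain two answers to each. On level $L$, use $y$ as the first answer. Let $D$ be the fraction of the $kL$ answer pairs that disagree.
> 2. Run Key on each question drawn below level $L$, and once on $\varnothing$. A level is *graded* if none of its calls returns $\bot$. For each graded level $i$, let $\alpha_i$ be the fraction of its $2k$ answers that match the key.
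> 3. For $i<L$, draw $\xi_i:=\delta(6i+\zeta_i)$, where each $\zeta_i$ is the median of seven fresh uniform samples from $[0,1]$. If level $i$ is graded, define $\ell_i:=\alpha_i+\xi_i$.
> 4. If all levels are graded, define
> $$\ell_L:=\sigma+(1-\sigma)\alpha_L-\frac\kappa L\sum_{i=1}^L(1-\alpha_i).$$
> 5. Let the *score* be $S:=\min_i\ell_i+\kappa D/2$, with the minimum over the terms that were defined.
> 6. If $\mathrm{Key}(\varnothing)=y$ and $S>\sigma$, accept with probability $\min\{1,\ \sigma+(S-\sigma)/\alpha_L\}$. Otherwise, accept with probability $\min\{S,\sigma\}$.

Level 1 is always graded, so $S$ is defined and nonnegative. The probability in step 6 is $2k$-Lipschitz in $S$. We implement steps 3–6 with enough bits to change it by at most $2^{-\lambda}$, and round it down.

The random offsets smooth the minimum. The bonus for disagreement supplies curvature, which absorbs the error from using empirical accuracies. Step 6 pays the expected score while giving a wrong output at most $\sigma$.

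For the analysis, let $V^\circ$ be the *ideal verifier*, which uses $h$ in place of Key and exact arithmetic. Denote its Verifiability by $\mathrm{ver}^\circ_x$. A *direction* is a vector $v=(v_z)_{z\in Z}$ in which each $v_z\in\mathbb R^\Sigma$ sums to zero.

**Lemma 4.4 (The ideal verifier is strongly concave).** For every table $p$, $\mathrm{ver}_x^\circ(p)$ equals the expected score of $V^\circ$. For every direction $v$,
$$\partial_v^2\,\mathrm{ver}^\circ_x(p)\le-\frac{\kappa}{2L|Z|}\|v\|_2^2 .$$

**Lemma 4.5 (The missing grades do not matter).** For every table $p$,
$$|\mathrm{ver}_x(p)-\mathrm{ver}^\circ_x(p)|\le3kL\,2^{-\lambda}.$$

These are proved in Appendices A.4 and A.5. The curvature in Lemma 4.4 is exponentially small, but it does not depend on $\lambda$. We can therefore make the error in Lemma 4.5 smaller still, and obtain exact concavity.

**Theorem 4.6.** Let $F^*$ have a ladder of cost $T$. There is $\lambda_0=\mathrm{poly}(T,\log(1/\varepsilon))$ such that, for every $\lambda\ge\lambda_0$, Algorithm 1 runs in time $\mathrm{poly}(T,1/\varepsilon,\lambda)$ and has the following properties.

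1. It is a concave verifier for $F^*$ with soundness error $1/K+\varepsilon$. Each honest answer is computable in time $\mathrm{poly}(T,1/\varepsilon)$ given oracles for the ladder.
2. For every table $p$,
$$\Big|\mathrm{ver}_x(p)-\min\Big\{a_1(p),\dots,a_{L-1}(p),\ \tfrac1K+\big(1-\tfrac1K\big)a_L(p)\Big\}\Big|\le\varepsilon .$$
3. Let the *strict verifier* $V'$ accept when $V$ accepts and $\mathrm{Key}(\varnothing)=y$. Then $V'$ has perfect completeness and soundness error $2^{-\lambda}$, and its Verifiability satisfies
$$1-\mathrm{ver}_x(p)\le1-\mathrm{ver}'_x(p)\le4\big(1-\mathrm{ver}_x(p)\big).$$

The proof appears in Appendix A.6. By Fact 4.2, the theorem applies to all of PSPACE. By item 3, one can train against $V$ and then deploy the same model, with the same questions, against $V'$.

## 5 Limits of Concavity

The results of this section need soundness only against tables. They are proved in Appendix A.7.

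**Theorem 5.1 (The threshold).** If $F^*$ has a concave verifier with at most $R\ge1$ rounds and soundness error $s\le 1/K+1/(128R)$, then $F^*\in\mathrm{BPP}$.

Thus both the constant $1/K$ and the polynomial dependence on $1/\varepsilon$ in Theorem 4.6 are necessary. The constant arises because uniform guessing is a mixture that gives the honest prover weight $1/K$.

Algorithm 1 asks the model to produce its output again in fresh sessions. This is also necessary.

**Proposition 5.2.** If $F^*$ has a concave verifier that never asks $\varnothing$, with $s\le1-1/\mathrm{poly}(n)$, then $F^*\in\mathrm{BPP}$.

In particular, outside BPP, a single conversation with a fully stateful model cannot have concave Verifiability.

One might hope to go beyond PSPACE by trusting the prover to be memoryless. Without concavity, this allows verification of every problem in NEXP ∩ coNEXP (Babai et al., 1991). With concavity, the extra power disappears.

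**Theorem 5.3.** If $F^*$ has a concave verifier with soundness error $s\le1-1/\mathrm{poly}(n)$ against tables, then $F^*\in\mathrm{PSPACE}$.

**Remark 5.4 (Longer outputs).** Suppose the unique correct output has $r$ autoregressively generated tokens. Mix the honest table with weight $\tau$ of a table that always gets the next output token wrong. Concavity and soundness give
$$1-\tau\le s+(1-s)(1-\tau)^r.$$
Letting $\tau\to0$ yields $s\ge1-1/r$. A long output should therefore be treated as $r$ separate single-token problems.

## 6 Convergence of RLVF

An iteration of RLVF samples $x\sim\mu$ and runs the interaction. If the verifier accepts, it steps along the sum of $\nabla_\theta\log p_\theta$ over the generated tokens. This step is an unbiased estimator of $\nabla\mathrm{ver}_{V,\mu}(\theta)$ (Amit et al., 2024, Lemma 4.3). *Projected RLVF* follows each step by Euclidean projection onto the parameter set, and outputs the average iterate $\bar\theta$.

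**Corollary 6.1.** Let $V$ be a concave verifier with at most $R$ rounds on the support of $\mu$. Let $\Theta$ be compact and convex, with diameter $B_{\rm Norm}$. Suppose the next-token probabilities are affine in $\theta\in\Theta$, and their logarithms have gradients of norm at most $B_{\rm Lip}$. From any initialization, $N$ iterations of projected RLVF with learning rate $B_{\rm Norm}/((R+1)B_{\rm Lip}\sqrt N)$ give
$$\mathbb E\big[\mathrm{ver}_{V,\mu}(\bar\theta)\big]\ge\max_{\theta\in\Theta}\mathrm{ver}_{V,\mu}(\theta)-\frac{(R+1)B_{\rm Norm}B_{\rm Lip}}{\sqrt N}.$$

The proof appears in Appendix A.8. No assumption relates the model family to the ground-truth. In particular, the family need not contain the honest prover.

As an example, take $J$ fixed models. Suppose that on each level, some unknown one of them has average error at most $\gamma$. For each level-$i$ question, answer uniformly with probability $\gamma$, and otherwise follow a model drawn from a learned distribution $\theta_i$. This family has $B_{\rm Norm}\le\sqrt{2L}$ and $B_{\rm Lip}\le K\sqrt J/\gamma$. By Theorem 4.6(2), its optimum is at least $1-2L\gamma-\varepsilon$. RLVF approaches that optimum in polynomially many iterations, although there are $J^L$ assignments of models to levels.

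## 7 Conclusion

Every decision problem that has an Interactive Proof has one with concave Verifiability. Outside BPP, concavity requires fresh sessions and a soundness error above the probability of guessing a token. The soundness error can be made exponentially small at deployment.

**Limitations.** Concavity in next-token probabilities does not imply concavity in the weights of a neural network. Softmax parameterizations have obstacles of their own (Huang et al., 2026). Our construction changes the honest prover's messages, has a large polynomial overhead, and has not been tested empirically. It preserves the prover's efficiency when there is an efficiently evaluable ladder. Whether every doubly-efficient proof system has a doubly-efficient concave counterpart remains open.

## A Formal Proofs

We fix $x$ and omit it from subscripts.

### A.1 Tools

**Fact A.1 (Goldreich and Levin, 1989).** Suppose an oracle agrees with $\rho\mapsto\langle a,\rho\rangle \bmod 2$ on at least a $1/2+\nu$ fraction of $\{0,1\}^b$. In time $\mathrm{poly}(b,1/\nu)$, one can output a list of $O(1/\nu^2)$ strings that contains $a$ with probability at least $1/2$.

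**Fact A.2 (Sudan et al., 2001).** There is a constant $c_0$ with the following property. Suppose an oracle agrees with a polynomial $g\colon\mathbb F^{m}\to\mathbb F$ of total degree at most $d$ on at least a $\nu$ fraction of points, where $\nu>c_0\sqrt{d/|\mathbb F|}$. One can output a list of randomized oracle machines such that, with probability at least $1/2$, one of them computes $g$ at every point with success probability at least $2/3$. The algorithm and the machines run in time $\mathrm{poly}(m,d,|\mathbb F|,1/\nu)$.

**Fact A.3.** Let $E$ be a polynomial of degree at most $d$ with $|E|\le\eta$ on $\mathcal P$. If $v$ is a difference of two tables, then $|\partial_v^2E|\le16d^4\eta$ on $\mathcal P$.

*Proof.* Markov's inequality for polynomials states that a univariate polynomial of degree at most $d$, bounded by $\eta$ on $[0,1]$, has derivative bounded by $2d^2\eta$ there. Hence $|\partial_{q-p}E(p)|\le2d^2\eta$ for all tables $p,q$. Writing $v=(q-p)-(q'-p)$ gives $|\partial_vE(p)|\le4d^2\eta$ for every $p$. Apply the same argument to $\partial_vE$. ∎

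### A.2 Proof of Fact 4.2

For PSPACE, express the bits of $F^*(x)$ by a prenex quantified Boolean formula whose free variables select the bit. Let $f_0$ be the arithmetization of its quantifier-free part. Process the quantifiers from the inside out. Before each one, linearize every variable in turn by
$$f\mapsto(1-w_j)f|_{w_j=0}+w_jf|_{w_j=1}.$$
Then replace $f$ by $f|_0f|_1$ for a universal quantifier, or by $1-(1-f|_0)(1-f|_1)$ for an existential one. Each operation is one step of the ladder. Linearization does not increase total degree, and each quantifier is applied to a multilinear polynomial. All degrees are therefore polynomially bounded.

For circuits, let $A_0$ be the multilinear extension of the input bits, padded with zeros. Let $W_j(g,u,v)$ arithmetize the formula stating that gate $g$ in layer $j$ has ordered inputs $(u,v)$. Put
$$A_j(g):=\sum_{u,v\text{ Boolean}}W_j(g,u,v)\big(1-A_{j-1}(u)A_{j-1}(v)\big).$$
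From $A_{j-1}$, one step produces the summand, and each further step sums out one Boolean variable. The degree of $A_j$ is at most that of $W_j$, so all degrees are $\mathrm{poly}(d,\log C)$. On Boolean points, $A_j$ lists the gate values. Given these values, each ladder polynomial can be evaluated by direct summation. ∎

### A.3 Proof of Lemma 4.3

**Checking a value.** Suppose an untrusted source supplies values of $f_0,\dots,f_j$, including a claim for $f_j(w)$. If $j=0$, check the claim directly. Otherwise, find $w',w''$ and request $f_{j-1}(w'+r(w''-w'))$ for $T+1$ values of $r$. Interpolate a polynomial $\psi$ of degree at most $T$. Reject unless $\psi(0)$ and $\psi(1)$ yield the claim under Definition 4.1(2). Then draw a fresh uniform $r\in\mathbb F$ and recursively check the claim $\psi(r)$.

A truthful source always passes. If the claim is false and $\psi$ passes, then $\psi$ differs from the true restriction. The next claim is then false except with probability $T/|\mathbb F|$. For $|\mathbb F|\ge2T^2$, a false claim survives with probability at most $1/2$, even against a stateful source. Sequential repetition reduces this error exponentially.

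**The procedure.** For $z\in Z_i$, the answer $h(z)$ can be computed from polynomially many values of $f_0,\dots,f_{i-1}$, by Definition 4.1(2) or (3). For $i=1$, Key computes it directly. For $i>1$, an oracle for $g_{i-1}$ or $g_i$ supplies all these values, by taking $u$ to be a unit vector.

Key tries polynomially many time-bounded *candidates* for such an oracle, and checks every value that it uses to compute $h(z)$. It returns the result of the first computation whose checks all pass, or $\bot$ if there is none. Repeat each check enough times that the total probability of accepting a false value is at most $2^{-\lambda-1}$. This proves item 1.

The first candidate reads $c_{i-1}(\omega)$ by asking $(i-1,\omega,\dots,\omega)$, using $\chi(0^t)\ne\chi(1^t)$. It reads $g_{i-1}(\mathbf w)$ by letting $\rho$ range over the unit vectors. This candidate is truthful when the prover is $h$, which proves item 2.

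The remaining candidates are generated as follows, for each $j\in\{i-1,i\}$ with $j<L$. For the analysis, suppose the prover is a table for which level $j$ is biased.

**From tokens to bits.** We use the hybrid argument of Yao (1982). Let $H_r$ be the probability that the answer to a uniform question $(j,\omega_1,\dots,\omega_t)$ equals
$$\chi\big(c_j(\omega_1),\dots,c_j(\omega_r),\beta_{r+1},\dots,\beta_t\big),$$
where the $\beta$'s are independent uniform bits. Then $H_t=a_j$ and $|H_0-1/K|\le\delta/2$. So some $r$ has $|H_r-H_{r-1}|\ge2\nu$, where $\nu:=\delta/(4t)$.

Choose uniformly an index $r$, a sign bit $\phi$, and values $\omega_{r'},\beta_{r'}$ for all $r'\ne r$. Define a random function $\tilde c$ on $\Omega$ as follows. On input $\omega$, set $\omega_r=\omega$, draw a fresh bit $\beta_r$, and ask $(j,\omega_1,\dots,\omega_t)$. Return $\beta_r\oplus\phi$ if the answer is $\chi(\beta)$, and the opposite bit otherwise. Values are stored when first computed. Since the prover is a table, this is equivalent to drawing all of $\tilde c$ in advance.

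With probability at least $1/(t2^t)$, we choose the good index, the sign matching that of $H_r-H_{r-1}$, and $\beta_{r'}=c_j(\omega_{r'})$ for all $r'<r$. Condition on this event, which leaves the $\omega$'s uniform. The answer equals $\chi(\beta)$ with probability $H_r$ when $\beta_r$ is correct, and $2H_{r-1}-H_r$ when it is not. The expected agreement of $\tilde c$ with $c_j$ is therefore $1/2+|H_r-H_{r-1}|$. By averaging, the agreement is at least $1/2+\nu$ with overall probability at least $\nu/(t2^t)$.

**From bits to polynomials.** Fix such a $\tilde c$. For at least a $\nu/2$ fraction of points $\mathbf w$, the function $\tilde c(\mathbf w,\cdot)$ has agreement at least $1/2+\nu/2$ with $c_j(\mathbf w,\cdot)$. Define $\tilde g(\mathbf w)$ by applying Fact A.1 and choosing a random element of the list, again storing values.

The expected agreement of $\tilde g$ with $g_j$ is at least $2\nu'$, where $\nu'$ is a constant multiple of $\nu^3$. So the agreement is at least $\nu'$ with probability at least $\nu'$. Choose $|\mathbb F|=\mathrm{poly}(T/\delta)$ large enough for Fact A.2 with degree $T+1$ and agreement $\nu'$. The machines that it outputs, amplified by plurality vote, are the candidates.

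One trial produces a machine for $g_j$ with probability at least $\delta^{O(1)}$. Run $\lambda\cdot\mathrm{poly}(1/\delta)$ independent trials, with sufficient amplification. Except with probability $2^{-\lambda-1}$, some candidate then answers all requests truthfully. Together with the bound on accepting a false value, this proves item 3. ∎

### A.4 Proof of Lemma 4.4

**Acceptance equals the expected score.** Every disagreeing pair contains a wrong answer, so $D\le\frac2L\sum_i(1-\alpha_i)$. It follows that
$$S\le\ell_L+\kappa D/2\le\sigma+(1-\sigma)\alpha_L .$$
Thus $S>\sigma$ implies $\alpha_L>0$, and the truncation at 1 in step 6 has no effect.

Condition on the offsets, on the lower levels, and on the multiset of unordered answer pairs on level $L$. These determine $S$ and $\alpha_L$. By symmetry, $y$ is correct with conditional probability $\alpha_L$. If $S>\sigma$, the conditional acceptance probability is
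$$\alpha_L\Big(\sigma+\frac{S-\sigma}{\alpha_L}\Big)+(1-\alpha_L)\sigma=S.$$
If $S\le\sigma$, it is $S$ by definition. Therefore
$$\mathrm{ver}^\circ(p)=\mathbb E[G(\alpha)]+\tfrac\kappa2\,\mathbb E[D],\qquad G(\alpha):=\mathbb E_\xi\Big[\min_{i\in[L]}\ell_i(\alpha)\Big].$$

**Smoothness of $G$.** As an average of minima of affine functions, $G$ is concave on $\mathbb R^L$. Write
$$G(\alpha)=\ell_L(\alpha)+\Phi\big(\alpha_1-\ell_L(\alpha),\dots,\alpha_{L-1}-\ell_L(\alpha)\big),$$
where $\Phi(u):=\mathbb E_\xi\min\{0,u_1+\xi_1,\dots,u_{L-1}+\xi_{L-1}\}$.

Each $\zeta_i$ has density $140\zeta^3(1-\zeta)^3$ on $[0,1]$, which is $C^2$ when extended by zero. So $\Phi$ is the convolution of a coordinatewise 1-Lipschitz function with a $C^2$ product density of scale $\delta$. Place one derivative on the Lipschitz function and the others on the density. This shows that $\Phi$ is $C^3$, with second and third partial derivatives of size $O(\delta^{-2})$. By the chain rule, all second and third partial derivatives of $G$ are bounded in absolute value by some $M=O(L^3/\delta^2)$.

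**Curvature.** Fix the $kL$ questions of step 1, and let $W$ be the average of $\|v_z\|_2^2$ over them. Index the $2kL$ answers by $j$. Let answer $j$ belong to question $z_j$ on level $i(j)$, and let $X_j$ indicate that it is correct.

The $X_j$ are independent. Along $p+\tau v$, the mean of $X_j$ changes at rate $d_j:=v_{z_j}(h(z_j))$, and $\sum_jd_j^2\le2kLW$. Since $\mathbb E[G(\alpha)]$ is multilinear in these means,
$$\partial_v^2\,\mathbb E[G(\alpha)]=\mathbb E\sum_{j\ne j'}d_jd_{j'}\Delta_{jj'} .$$
Here $\Delta_{jj'}=G^{11}-G^{10}-G^{01}+G^{00}$, where the superscripts are the values substituted for $(X_j,X_{j'})$.

Let $H$ be the Hessian of $G$ at the sampled $\alpha$. The number $(2k)^2\Delta_{jj'}$ is an average of $\partial_{i(j)}\partial_{i(j')}G$ over points within $\ell_1$-distance $1/k$ of $\alpha$. It therefore differs from $H_{i(j)i(j')}$ by at most $M/k$. Adding and subtracting the diagonal terms gives
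$$(2k)^2\sum_{j\ne j'}d_jd_{j'}\Delta_{jj'}\le\sum_{j,j'}d_jd_{j'}H_{i(j)i(j')}+M\sum_jd_j^2+\frac Mk\Big(\sum_j|d_j|\Big)^2 .$$
The first term on the right is nonpositive because $G$ is concave. By Cauchy–Schwarz, the other two total at most $M(1+2L)\sum_jd_j^2\le6kML^2W$. By the choice of $k$,
$$\partial_v^2\,\mathbb E[G(\alpha)]\le\frac{3ML^2}{2k}W\le\frac\kappa2W .$$

Two answers to $z$ disagree with probability $1-\|p_z\|_2^2$, so $\partial_v^2\,\mathbb E[D]=-2W$. The expected score thus has second derivative at most $-\kappa W/2$. Finally, average over the questions and use $\mathbb E[W]\ge\|v\|_2^2/(L|Z|)$. ∎

### A.5 Proof of Lemma 4.5

Run $V$ and $V^\circ$ with the same step 1 and the same offsets, ignoring rounding for now. Let $\alpha_i$ and $\ell_i$ denote the ideal quantities. Consider the event that:

- no call to Key returns a wrong token;
- every call covered by Lemma 4.3(3) succeeds;
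- $|\alpha_i-a_i|\le\delta$ for all $i\in[L]$.

Each $\alpha_i$ averages $k$ independent $[0,1]$-valued variables with mean $a_i$. By Hoeffding's inequality and Lemma 4.3, the event fails with probability at most $(kL+L)2^{-\lambda}$. Assume that it holds.

If all levels are graded, the two verifiers behave identically. Otherwise, let $i$ be any ungraded level. Then $i\ge2$ and level $i-1$ is not biased, so
$$\ell_{i-1}\le\tfrac1K+2\delta+(6(i-1)+1)\delta=\tfrac1K+(6i-3)\delta .$$
If $i<L$, then level $i$ is not biased either, and so
$$\ell_i\ge\tfrac1K+(6i-2)\delta>\ell_{i-1}.$$
In all cases,
$$\ell_L\ge\sigma-\kappa=\tfrac1K+6L\delta>\ell_{i-1}.$$

Thus none of the terms omitted by $V$ attains the ideal minimum, and the two scores are equal. Moreover, $S\le\ell_{i-1}+\kappa/2<\sigma$, so both verifiers accept with probability $S$. Rounding contributes a further $2^{-\lambda}$, and $kL+L+1\le3kL$. ∎

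### A.6 Proof of Theorem 4.6

Both $k$ and the number of rounds $R$ are bounded by a fixed polynomial in $T,1/\varepsilon,\lambda$. On the other hand, $\log|Z|=\mathrm{poly}(T,\log(1/\varepsilon))$ does not depend on $\lambda$. So there is $\lambda_0=\mathrm{poly}(T,\log(1/\varepsilon))$ such that every $\lambda\ge\lambda_0$ satisfies
$$48(R+1)^4kL\,2^{-\lambda}\le\frac{\kappa}{2L|Z|K^2}\qquad\text{and}\qquad4kL\,2^{-\lambda}\le\frac\varepsilon3. \tag{1}$$
The running times follow from Lemma 4.3 and the definition of $h$.

**Completeness.** With the prover $h$, all levels are graded correctly, every $\alpha_i=1$, and $D=0$. Hence $S=1$, and both $V$ and $V'$ accept.

**Soundness.** If $y$ is wrong, then against any prover $\mathrm{Key}(\varnothing)=y$ has probability at most $2^{-\lambda}$. Outside this event, $V'$ rejects and $V$ accepts with probability at most $\sigma$. By (1), $\sigma+2^{-\lambda}\le1/K+\varepsilon$.

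**Concavity.** Scale a nonzero direction $v$ so that $\|v\|_2=1/K$. Adding $v$ to the uniform table gives a table, so $v$ is a difference of two tables. The function $\mathrm{ver}-\mathrm{ver}^\circ$ is a polynomial of degree at most $R+1$. By Lemma 4.5 and Fact A.3,
$$|\partial_v^2(\mathrm{ver}-\mathrm{ver}^\circ)|\le48(R+1)^4kL\,2^{-\lambda}.$$
Lemma 4.4 and (1) now give $\partial_v^2\mathrm{ver}\le0$ throughout $\mathcal P$. This proves item 1.

**Item 2.** Suppose $|\alpha_i-a_i|\le\delta$ for all $i$, which fails with probability at most $L2^{-\lambda}$. Then $|\ell_i-a_i|\le\varepsilon/4$ for $i<L$. Also, $\ell_L$ is within $\varepsilon/2+\delta$ of $1/K+(1-1/K)a_L$, and $\kappa D/2\le\varepsilon/8$. The ideal score is therefore within $2\varepsilon/3$ of the stated minimum. It always lies in $[0,1]$, so Lemmas 4.4 and 4.5 and (1) give the claim.

**Item 3.** The first inequality holds because $V'$ accepts only when $V$ does. Conditioned on $\mathrm{Key}(\varnothing)=y$, the two verifiers agree. Conditioned on the complement, $V'$ always rejects and $V$ rejects with probability at least $1-\sigma\ge1/4$. This gives the second inequality. ∎

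### A.7 Proofs for Section 5

Let $y^*=F^*(x)$, and let $h$ be a table with $\mathrm{ver}(h)=1$.

**Proof of Theorem 5.1.** For $c\in\Sigma$, let $U^c$ be the table that answers $\varnothing$ with $c$ and every other question uniformly. For each $j\in\Sigma$, shift the answers of $h$ to nonempty questions by $j$ modulo $K$. These $K$ tables include $h$, and their average is $U^{y^*}$. By concavity and nonnegativity,
$$\mathrm{acc}(y^*,U^{y^*})\ge1/K. \tag{2}$$

Fix $c\ne y^*$. Let $\tau=1/(8R)$ and $p=(1-\tau)U^c+\tau h$. Coupling the at most $R$ answers gives $\mathrm{acc}(y^*,p)\le\mathrm{acc}(y^*,U^c)+1/8$. Concavity and soundness yield
$$\tau+(1-\tau)\,\mathrm{acc}(c,U^c)\le\mathrm{ver}(p)\le(1-\tau)s+\tau\big(\mathrm{acc}(y^*,U^c)+\tfrac18\big).$$
Since $\mathrm{acc}(c,U^c)\le s$, rearranging gives
$$\mathrm{acc}(y^*,U^c)\ge\tfrac78-8R\big(s-\mathrm{acc}(c,U^c)\big).$$
If the left side is below $3/4$, then $s-\mathrm{acc}(c,U^c)>1/(64R)$. So every $c\ne y^*$ satisfies
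$$\mathrm{acc}(y^*,U^c)\ge\frac34\qquad\text{or}\qquad\mathrm{acc}(c,U^c)<\frac1K-\frac1{128R}. \tag{3}$$

By simulating $V$, estimate all $K^2$ numbers $\mathrm{acc}(y,U^c)$ to within $1/(300R)$. This takes polynomial time and succeeds with probability at least $2/3$. If some estimate exceeds $2/3$, output its $y$, which is correct by soundness. Otherwise, the second alternative in (3) holds for every $c\ne y^*$. In that case, output the $c$ with the largest estimate of $\mathrm{acc}(c,U^c)$. By (2), it is $y^*$. ∎

**Proof of Proposition 5.2.** Fix $c\ne y^*$, and let $v$ be the direction that moves mass from $c$ to $y^*$ in $p_\varnothing$. Since $V$ never asks $\varnothing$,
$$\partial_v\mathrm{ver}(p)=\mathrm{acc}(y^*,p)-\mathrm{acc}(c,p),\qquad\partial_v^2\mathrm{ver}(p)=0 .$$
The Hessian of $\mathrm{ver}$ is negative semidefinite on the space of directions, so $v$ lies in its kernel at every table. Hence $\partial_v\mathrm{ver}$ is constant on $\mathcal P$. It is at least $1-s$ at $h$, and therefore also at the uniform table. Simulating $V$ with uniformly random answers identifies $y^*$ in probabilistic polynomial time. ∎

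**Proof of Theorem 5.3.** We run the method of Frank and Wolfe (1956) without storing its iterates. Let $p^0$ always answer $0$, and set
$$p^{j+1}=(1-\tau)p^j+\tau q^j,$$
where $q^j_z$ is the point mass on the least token $c$ maximizing $\partial\,\mathrm{ver}/\partial p_z(c)$ at $p^j$. By this choice and concavity,
$$\langle\nabla\mathrm{ver}(p^j),q^j-p^j\rangle\ge\langle\nabla\mathrm{ver}(p^j),h-p^j\rangle\ge1-\mathrm{ver}(p^j).$$
With $\Gamma=16(R+1)^4$, Fact A.3 gives
$$1-\mathrm{ver}(p^{j+1})\le(1-\tau)\big(1-\mathrm{ver}(p^j)\big)+\Gamma\tau^2.$$
Thus $1-\mathrm{ver}(p^J)\le e^{-\tau J}+\Gamma\tau$. For an inverse-polynomial power of two $\tau$ and a polynomial $J$, this is less than $1-s$. Then $y^*$ is the unique token with $\mathrm{acc}(y^*,p^J)>s$.

Each entry of $p^j$ is a dyadic rational with $O(1+j\log(1/\tau))$ bits. Each acceptance probability or partial derivative is a sum, over coins and answer sequences, of polynomially many products of at most $R+1$ entries. It can be computed exactly in polynomial space given access to those entries. We therefore compute each entry of $p^{j+1}$ on demand, by recursive calls for entries of $p^j$. The recursion has depth $J$ and uses polynomial space per call. ∎

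### A.8 Proof of Corollary 6.1

The objective $f=\mathrm{ver}_{V,\mu}$ is concave on $\Theta$, since it is an average of concave functions composed with affine maps. The RLVF estimator is unbiased and has norm at most $B:=(R+1)B_{\rm Lip}$. Let $\theta^*$ be a maximizer and $\eta$ the learning rate. Projection does not increase the distance to $\theta^*$, so
$$\mathbb E\|\theta_{j+1}-\theta^*\|^2\le\mathbb E\|\theta_j-\theta^*\|^2-2\eta\,\mathbb E\big[f(\theta^*)-f(\theta_j)\big]+\eta^2B^2 .$$
Summing over $j=0,\dots,N-1$ and applying Jensen's inequality to $\bar\theta=\frac1N\sum_{j<N}\theta_j$ gives
$$f(\theta^*)-\mathbb E f(\bar\theta)\le\frac{B_{\rm Norm}^2}{2\eta N}+\frac{\eta B^2}{2}=\frac{B_{\rm Norm}B}{\sqrt N}.\qquad∎$$
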